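# Minimum Data Rate of V2V Feedforward for Uniform String Stability of Connected and Autonomous Vehicle Platoons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many bits per second of Vehicle-to-Vehicle (V2V) communication a linear platoon needs to keep its peak spacing errors bounded uniformly in its length. Each vehicle runs a fixed constant time headway feedback law, with propagation transfer function $H_\tau$ at actuation lag $\tau$, and adds a feedforward term computed only from received messages. The threshold per vehicle is
$$R^*=\sup_\tau\frac1\pi\int_0^\infty\max\{0,\log_2|H_\tau(j\omega)|\}\,d\omega .$$
If the average link capacity is below $R^*$, the worst-case error grows exponentially along the platoon for every code. Any average rate above $R^*$ suffices over noiseless links with any fixed latency, for unknown and unequal lags in $(0,\tau_0]$, provided that the time headway exceeds $\tau_0$. With a known common lag and exact velocity measurements, identical $n$-bit links used every $T$ seconds suffice whenever $n/T>R^*$. Under the same assumptions we find the optimal growth exponent below the threshold. For an explicit range of gains we obtain the minimum time headway at a given data rate. The case of equality at the threshold is not decided.

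## I. Introduction

Vehicles using Adaptive Cruise Control (ACC) amplify the disturbances of their predecessors when they follow too closely. Cooperative Adaptive Cruise Control (CACC) counters this by adding a communicated feedforward term to the on-board feedback [1], [2]. Under a Constant Time Headway Policy (CTHP) with actuation lag at most $\tau_0$, an ideal acceleration signal lowers the limit on the time headway from $2\tau_0$ to $\tau_0$ [2].

Imperfect links have been studied through packet loss [3], additive noise [4] and linear channel dynamics [5]. The closest work is that of Ma, Pagilla and Darbha [6]. They pass the acceleration through an $n$-bit channel, model its effect as multiplicative noise, and derive a time headway that suffices for string stability of the averaged platoon. The word length $n$ does not appear in their bound. This leads to the question considered here: if the bits may be used in any way, how many are needed at a given time headway?

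For a single linear plant, the data-rate theorem gives the rate needed for stabilization in terms of the unstable poles [7], [8]. Network versions concern set invariance [9] and state estimation [10], and entropy per unit volume has been studied for extended systems [11]. These results concern behavior in time. Every finite platoon considered here is already stable, so the data-rate theorem asks for no communication at all. We are not aware of an earlier rate threshold for string stability.

The contributions are as follows. All of them assume that the on-board feedback is fixed and that the feedforward depends on messages only.

- We bound the total capacity of the first $N$ links from below, for arbitrary nonlinear and time-varying codes over memoryless channels.
- We match this bound per vehicle with noiseless links, for unknown lags and time headways above $\tau_0$. The code concentrates its bits on a fraction of the links and tolerates bounded measurement errors at the encoders.
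- For a known common lag and exact measurements, we match it with identical $n$-bit links.
- For a range of gains that includes the designs in [6], we convert the threshold into an exact minimum time headway.

Several tools are classical. The rate formula has the form of reverse water-filling [12], and the converse uses the Shannon lower bound argument [13]. The code uses predictive quantization, whose link to reverse water-filling is developed in [14]. The platoon adds three difficulties: the reconstruction must be causal, its errors must not accumulate along an unbounded string, and each encoder sees only its own vehicle.

Section II gives the model. Section III states and proves the results. Section IV evaluates them on an example, and Section V concludes.

## II. Preliminaries

Vehicle $0$ is the leader. Vehicle $i\ge1$ obeys
$$\ddot x_i=a_i,\qquad \tau_i\dot a_i+a_i=u_i,\qquad \tau_i\in\mathcal T, \tag{1}$$
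where $\mathcal T=(0,\tau_0]$ or $\mathcal T=\{\tau_0\}$. The position $x_i$ and velocity $v_i$ are deviations from steady cruising at the desired spacing, and all signals vanish for $t<0$. A leader motion is *admissible* if $\|a_0\|_\infty\le1$. Other bounds reduce to this one by scaling.

**Definition II.1.** For a time headway $h_w>0$, the spacing error is $\delta_i=x_i-x_{i-1}+h_wv_i$.

**Definition II.2.** Let $E_N$ be the supremum of $(\mathbb E\,\delta_N(t)^2)^{1/2}$ over all times, admissible leader motions and lags $\tau_1,\dots,\tau_N\in\mathcal T$. The platoon is *uniformly string stable* if $\sup_NE_N<\infty$.

The expectation is over channel noise, so $E_N$ is the worst peak error when the links are noiseless. This notion follows [15]. Unlike the criterion in [6], it does not require errors to decrease at every vehicle.

We write $\log$ for $\log_2$, $x^+=\max\{x,0\}$, $\log^+x=(\log x)^+$ and $\langle\omega\rangle=(1+\omega^2)^{1/2}$. For a stable transfer function $G$, let $\|G\|_1$ be the $L^1$ norm of its impulse response, including any feedthrough. Put $\|G\|_2^2=\int_{\mathbb R}|G(j\omega)|^2d\omega$ and $G'=dG/ds$. We use two standard facts.

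*Carlson's inequality.* For every real $t_0$,
$$\|G\|_1^2\le\|G\|_2\,\|G'+t_0G\|_2 . \tag{2}$$
This follows from the Cauchy–Schwarz inequality with weight $c^2+(t-t_0)^2$, optimized over $c$, and Plancherel's theorem.

*Szegő's theorem* [16]. If $w$ is positive, continuous and periodic, and $\mathbf T_K(w)$ is the $K\times K$ Toeplitz matrix of its Fourier coefficients, then $K^{-1}\log\det\mathbf T_K(w)$ tends to the mean of $\log w$.

## III. Main Results

### A. Model of Communication

The control law is
$$u_i=f_i-k_v(v_i-v_{i-1})-k_p\delta_i , \tag{3}$$
with fixed gains $k_p,k_v>0$. Throughout we assume $\gamma:=k_v+h_wk_p>\tau_0k_p$, which is the Routh–Hurwitz condition for internal stability. In [6], $f_i$ is a noisy multiple of $a_{i-1}$. Here it is the output of a decoder.

Link $i$ is a memoryless channel from vehicle $i-1$ to vehicle $i$. It is used every $T_i$ seconds, has Shannon capacity $n_i<\infty$ bits per use, and delivers its output after a fixed latency $\theta\ge0$. Its rate is $R_i=n_i/T_i$. A noiseless $n$-bit link has $n_i=n$, and an unused link has $n_i=0$.

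A *code* specifies these links, together with an encoder and a decoder for each.

- The encoder chooses the channel input from the velocity of vehicle $i-1$ up to the current time.
- The decoder computes $f_i(t)$ from the channel outputs delivered by time $t$.

The code may depend on $\mathcal T$, but not on the actual lags or on the platoon length. It has *load at most $R$* if $\sum_{i\le N}R_i\le NR$ for all $N$.

The decoder does not read the on-board sensors. This restriction is essential, since otherwise it could replace the feedback in (3) by a different controller.

### B. Propagation Equations and the Rate Function

Let
$$\mathcal N=k_vs+k_p,\qquad \mathcal D_\tau=\tau s^3+s^2+\gamma s+k_p,\qquad H_\tau=\mathcal N/\mathcal D_\tau .$$
Equations (1) and (3) give $\mathcal D_{\tau_i}x_i=\mathcal Nx_{i-1}+f_i$. Hence
$$a_i=\frac{\mathcal Na_{i-1}+s^2f_i}{\mathcal D_{\tau_i}},\qquad
\delta_i=\frac{(1+h_ws)f_i-(\tau_is+1-h_wk_v)a_{i-1}}{\mathcal D_{\tau_i}} . \tag{4}$$
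We also have
$$|\mathcal D_\tau(j\omega)|^2=(\omega^2-k_p)^2+\omega^2(\gamma-\tau\omega^2)^2\ge c\langle\omega\rangle^4, \tag{5}$$
with $c>0$ independent of $\tau\in[0,\tau_0]$. The first term gives the bound for large $\omega$, and internal stability gives it on compact sets.

For $\lambda\ge0$ and $R>0$, define
$$\Phi_\tau(\lambda)=\frac1\pi\int_0^\infty\big(\log|H_\tau(j\omega)|-\lambda\big)^+d\omega,\qquad \Phi=\sup_{\tau\in\mathcal T}\Phi_\tau,$$
$$R^*=\Phi(0),\qquad \lambda^*(R)=\min\{\lambda\ge0:\Phi(\lambda)\le R\}.$$
By (5), the integrands are uniformly bounded and vanish outside a fixed interval. Thus $\Phi$ is continuous, convex and eventually zero. In particular, it is strictly decreasing wherever it is positive.

### C. Stability Analysis

The constructions require one of two assumptions.

- **(A1)** $\mathcal T=(0,\tau_0]$ and $h_w>\tau_0$.
- **(A2)** $\mathcal T=\{\tau_0\}$.

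**Theorem III.1.** The following hold for the platoon (1), (3) and every latency $\theta\ge0$.

(a) For each $\tau\in\mathcal T$ there is a constant $C_\tau$ such that, for every code and every $N$ with $E_N<\infty$,
$$\sum_{i=1}^NR_i\ \ge\ N\,\Phi_\tau\!\left(\frac{\log^+E_N}{N}\right)-C_\tau . \tag{6}$$
This remains true if the encoders know the whole leader motion in advance and see all earlier channel outputs.

(b) Assume (A1) or (A2). If $\lambda\ge0$ and $R>\Phi(\lambda)$, there are a code with noiseless links and load at most $R$, and a constant $C$, such that
$$\|\delta_i\|_\infty+\|a_i\|_\infty+\|f_i\|_\infty\le C\,2^{\lambda i} \tag{7}$$
for all $i$, all lags in $\mathcal T$ and all admissible leader motions. The encoders may use velocity samples with arbitrary errors of size at most $1/2$.

(c) Assume (A2), and let each encoder know its own velocity exactly. If $\lambda\ge0$ and $n/T>\Phi(\lambda)$, then (7) can be achieved with every link a noiseless $n$-bit channel used every $T$ seconds.

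**Corollary III.1.** Assume (A1) or (A2), and let $R>0$. Uniform string stability with load at most $R$ is possible if $R>R^*$ and impossible if $R<R^*$. Moreover,
$$\inf_{\text{load}\le R}\ \liminf_{N\to\infty}\frac{\log^+E_N}N=\inf_{\text{load}\le R}\ \limsup_{N\to\infty}\frac{\log^+E_N}N=\lambda^*(R).$$

**Remark III.1.** The threshold does not depend on the latency or on the size of the leader's maneuvers. These affect only the error bound.

The proofs of (b) and (c) use two lemmas. Put $\mu=h_w-\tau_0$ under (A1) and $\mu=h_w/2$ under (A2), and define
$$Q=\frac{\mathcal D_{\tau_0}}{\mathcal N\,(1+\mu s)(1+(h_w-\mu)s)},\qquad F_\tau=QH_\tau,\qquad U(\omega)=\frac1{|1+j\mu\omega|}.$$
The filter $Q$ is stable and proper, and $Q=1+O(s^2)$ at $s=0$. It plays the role of the model-inverse feedforward of CACC [1]. Part (iii) below adapts the maximum-norm stability estimate for dissipative difference schemes [17].

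**Lemma III.1.** Under (A1) or (A2), the following hold uniformly for lags in the closure of $\mathcal T$.

(i) On the imaginary axis, $|H_\tau|\le C/\langle\omega\rangle$, $|F_\tau|\le U$ and $|H_\tau'/H_\tau|+|F_\tau'/F_\tau|\le C$.

(ii) $\|s^l/\mathcal D_\tau\|_1\le C$ for $l=0,1,2$.

(iii) If $\Pi$ is a product of $m\ge5$ factors $F_\tau$, possibly with different lags, then $\|\Pi\|_1\le C$ and $\|s^3\Pi\|_1\le Cm^{-3/2}$.

*Proof.* (i) Only the bound $|F_\tau|\le U$ under (A1) is not immediate from (5) and the definitions. It is equivalent to
$$|\mathcal D_{\tau_0}|^2\le(1+\tau_0^2\omega^2)|\mathcal D_\tau|^2 .$$
If $\tau_0\omega^2\le\gamma$, then (5) gives $|\mathcal D_{\tau_0}|\le|\mathcal D_\tau|$. Otherwise $0<\tau_0\omega^2-\gamma<\tau_0(\omega^2-k_p)$, so $|\mathcal D_{\tau_0}|^2\le(1+\tau_0^2\omega^2)(\omega^2-k_p)^2$, which suffices.

(ii) For $l=0,1$, use (2) and (5). For $l=2$, use
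$$\frac{s^2}{\mathcal D_\tau}=\frac1{1+\tau s}\Big(1-\frac{\gamma s+k_p}{\mathcal D_\tau}\Big).$$

(iii) The function $F_\tau'/F_\tau$ is bounded, smooth in $(\tau,\omega)$, and equal to $-h_w$ at $\omega=0$. Thus $|F_\tau'/F_\tau+h_w|\le C|\omega|$. For $l\in\{0,3\}$ it follows that
$$|(s^l\Pi)'+mh_ws^l\Pi|\le\big(l|\omega|^{l-1}+Cm|\omega|^{l+1}\big)U^m .$$
Substituting $\omega=u/\sqrt m$ and using $(1+\mu^2u^2/m)^m\ge(1+\mu^2u^2/5)^5$ gives $\|\omega^kU^m\|_2\le Cm^{-k/2-1/4}$ for $0\le k\le4$. Now (2) with $t_0=mh_w$ yields $\|s^l\Pi\|_1^2\le Cm^{-l}$. ∎

Fix $\Omega$ such that $|H_\tau(j\omega)|\le1/2$ and $U(\omega)\le1/2$ for all $|\omega|\ge\Omega$ and $\tau\in[0,\tau_0]$.

**Lemma III.2.** Assume (A1) or (A2). Let $\lambda\ge0$, $0<\epsilon<1/2$, $0<\Delta<\pi/\Omega$ and $R'>\Phi(\lambda)+\epsilon\Omega/\pi$. Put $\kappa=2^{\Delta R'}$ and
$$W_\tau(\omega)=\max\{1,\ 2^{\epsilon-\lambda}|H_\tau(j\omega)|,\ 2^{\epsilon-\lambda}U(\omega)\}.$$
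There is a finite list of real polynomials, each equal to $1$ at $z=0$ and without zeros in $|z|\le1$, such that for every $\tau\in\mathcal T$ some member $p_\tau$ satisfies
$$|p_\tau(e^{-j\omega\Delta})|\,W_\tau(\omega)\le\kappa\qquad\text{for all }\omega. \tag{8}$$

*Proof.* Fix $\tau$ in the closure of $\mathcal T$. The function $W_\tau$ is even and continuous, and it equals $1$ for $|\omega|\ge\Omega$. Also $\log W_\tau\le(\log|H_\tau|-\lambda)^++\epsilon$.

Extend its restriction to $|\omega|\le\pi/\Delta$ periodically, and call the result $\widetilde W$. Then $\widetilde W\ge W_\tau$, and the mean of $\log\widetilde W$ is at most $\Delta(\Phi(\lambda)+\epsilon\Omega/\pi)<\log\kappa$.

By Fejér's theorem, $\ln\widetilde W$ is uniformly approximated by finite sums $w_0+\sum_{k\ge1}w_k\cos k\omega\Delta$, where $w_0$ is its mean. The entire function $\exp(-\sum_{k\ge1}w_kz^k)$ has no zeros and equals $1$ at $0$. On the unit circle, its modulus times $\widetilde W$ is uniformly close to $e^{w_0}<\kappa$.

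A Taylor polynomial of high degree therefore has the required properties, with a strict margin in (8). The same polynomial serves all nearby lags, so compactness gives a finite list. ∎

#### Proof of Theorem III.1(a)

Give all vehicles the lag $\tau$. Choose $\bar\omega>0$ with $|H_\tau(j\omega)|\le1$ for $|\omega|\ge\bar\omega$, and put $\Delta=\pi/\bar\omega$ and $E=\max\{1,E_N\}$.

Fix a nonzero smooth pulse $\varphi\ge0$, supported in $[0,\Delta/2]$, with $|\ddot\varphi|\le1$. Its transform satisfies $|\hat\varphi(j\omega)|\ge\cos(\pi/4)\int\varphi$ for $|\omega|\le\bar\omega$. Let
$$x_0(t)=\sum_{k=0}^{K-1}\xi_k\varphi(t-k\Delta),$$
where the $\xi_k$ are independent and uniform on $[-1,1]$. Every realization is admissible.

Let $Z$ list, in time order, the outputs of all uses of links $1,\dots,N$ up to time $K\Delta$. Given its own input, each output is independent of $\xi$ and of the earlier outputs. The chain rule for mutual information therefore gives
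$$I(\xi;Z)\le K\Delta\sum_{i\le N}R_i+\sum_{i\le N}n_i , \tag{9}$$
whatever the encoders know about $\xi$ and the earlier outputs.

For $t\le K\Delta$, linearity shows that $\delta_N(t)$ equals $\sum_k\xi_kg(t-k\Delta)$ plus a function of $Z$ and $t$. Here $g$ is causal and exponentially decaying, with transform
$$\hat g=SH_\tau^N\hat\varphi,\qquad S=-s^2(\tau s+1-h_wk_v)/\mathcal N .$$
Put $\zeta=\xi-\mathbb E[\xi|Z]$ and $\Sigma=\mathbb E[\zeta\zeta^\top]$. For $t\le K\Delta$,
$$\sum_k\zeta_kg(t-k\Delta)=\delta_N(t)-\mathbb E[\delta_N(t)|Z],$$
so this sum has mean square at most $E^2$. Since $|\zeta_k|\le2$, the integral of its square over $t>K\Delta$ is bounded independently of $K$.

Let $\Gamma$ be the Gram matrix of the functions $g(\cdot-k\Delta)$ in $L^2(\mathbb R)$, and put $A=\mathrm{Id}+\Gamma/(\Delta E^2)$. We have shown that $\operatorname{tr}(\Gamma\Sigma)\le K\Delta E^2+O(1)$ as $K\to\infty$. Also $\operatorname{tr}\Sigma\le K/3$. Hence $\operatorname{tr}(A\Sigma)\le2K$ for large $K$, and the arithmetic–geometric mean inequality gives $\det A\,\det\Sigma\le2^K$.

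The differential entropy of $\xi$ is $K$ bits, and the Gaussian law maximizes entropy for a given covariance. Therefore
$$I(\xi;Z)\ge K-\tfrac12\log\big((2\pi e)^K\det\Sigma\big)\ge\tfrac12\log\det A-2K . \tag{10}$$

By Plancherel's theorem, $\Gamma_{kl}=\frac1{2\pi}\int|\hat g(j\omega)|^2e^{j\omega(k-l)\Delta}d\omega$. Discarding the frequencies $|\omega|>\bar\omega$ shows that $A\succeq\mathbf T_K(w)$, where $w=1+|\hat g|^2/(\Delta E)^2$ on the period $[-\bar\omega,\bar\omega]$.

Combine (9) and (10), divide by $K\Delta$, and let $K\to\infty$. Szegő's theorem gives
$$\sum_{i\le N}R_i\ge\frac1\pi\int_0^{\bar\omega}\log^+\frac{|\hat g|}{\Delta E}\,d\omega-\frac2\Delta .$$
Finally,
$$\log^+\frac{|\hat g|}{\Delta E}\ge\big(N\log|H_\tau|-\log E\big)^+-\log^+\frac{\Delta}{|S\hat\varphi|}.$$
The last term is integrable on $[0,\bar\omega]$ and depends neither on $N$ nor on the code. This proves (6). ∎

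#### Proof of Theorem III.1(b)

The code lets the disturbance grow through $M$ vehicles and then corrects it through one link. The amplified signal is large but predictable, so that link needs only about $M\Phi(\lambda)$ bits per second.

*Step 1: parameters.* Choose $\epsilon\in(0,1/2)$ and $R'$ with $\Phi(\lambda)+\epsilon\Omega/\pi<R'<R$. By Lemma III.1(ii), there is $C_1\ge2$ such that
$$\|(1+s)H_\tau\|_1\le C_1/2,\qquad \|(1+s)F_\tau\|_1\le C_1/2 .$$
Choose $\Delta<\pi/\Omega$ with $(2\Delta)^\epsilon C_1<1$. Take the list from Lemma III.2, and let $r$ be its size.

For a large integer $M$, put
$$m=\lceil\epsilon M\rceil,\qquad \nu=\lceil\theta/\Delta\rceil+1,\qquad \Lambda=2^m(m+\nu)^\nu,\qquad \eta_b=2^{\lambda Mb}.$$
Let $\mathcal P$ be the set of products of $M$ members of the list, with repetition, so that $|\mathcal P|\le(M+1)^r$. We write $\mathrm{poly}(M)$ for a bound $CM^C$. Until Step 6, constants are independent of $M$, $b$, the lags, the leader motion and the measurement errors.

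*Step 2: the code.* Only the links $bM+1$, $b\ge1$, are used, and $f_i=0$ for all other $i$. Put $y_b=v_{bM}$, and let $z$ denote delay by $\Delta$.

The two ends of link $bM+1$ compute the same sequence $Y_k$, with $Y_k=0$ for $k<0$. Each $p\in\mathcal P$ defines a prediction
$$Y_k^p=\big[\big(1-(1-z)p(z)\big)Y\big]_k ,$$
which involves only earlier terms because $p(0)=1$.

At time $k\Delta$ the encoder has a measurement $\tilde y_k$ with $|\tilde y_k-y_b(k\Delta)|\le1/2$. It selects the $p$ that minimizes $|\tilde y_k-Y_k^p|$ and rounds $(\tilde y_k-Y_k^p)/\eta_b$ to a nearest integer $c_k$. It sends the word $(p,c_k)$, whose range is bounded in Step 5. Both ends set $Y_k=Y_k^p+\eta_bc_k$. Thus
$$|Y_k-y_b(k\Delta)|\le\eta_b . \tag{11}$$

At time $t$, the latest available index is $k=\lfloor(t-\theta)/\Delta\rfloor$. Let $\hat y_b(t)$ be the value at $t$ of the polynomial of degree less than $m$ through the points $(k'\Delta,Y_{k'})$, $k-m<k'\le k$. The decoder applies the stable proper filter
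$$f_{bM+1}=\frac{\mathcal N\,(Q^M-1)}s\,\hat y_b . \tag{12}$$

*Step 3: propagation between blocks.* Put
$$q_b=\hat y_b-y_b,\qquad P_b=\prod_{i=(b-1)M+1}^{bM}H_{\tau_i},\qquad G_b=Q^MP_b .$$
Then $y_1=P_1v_0$ and $y_{b+1}=P_{b+1}\big(Q^My_b+(Q^M-1)q_b\big)$. Solving this recursion and using $Q^M-1=(Q-1)\sum_{l=0}^{M-1}Q^l$ gives
$$\dot y_b=P_b\alpha_b+\sum_{l=0}^{M-1}(1+s)Q^lP_b\,\beta_b ,$$
where
$$\alpha_b=G_1\cdots G_{b-1}a_0,\qquad \beta_b=\frac{s(Q-1)}{1+s}\sum_{b'=1}^{b-1}G_{b'+1}\cdots G_{b-1}\,q_{b'} .$$
Empty products equal $1$. The filter $s(Q-1)/(1+s)$ is stable and proper, and it vanishes to at least third order at $0$. Lemma III.1(iii) and $\sum_kk^{-3/2}<\infty$ therefore give
$$\|\alpha_b\|_\infty\le C,\qquad \|\beta_b\|_\infty\le C\max_{b'<b}\|q_{b'}\|_\infty .$$

We prove by induction on $b$ that $\|q_b\|_\infty\le\Lambda\eta_b$. Assume this for all $b'<b$, which is no assumption when $b=1$. Since $\|(1+s)^{-1}\|_1=1$, every filter $\mathcal L$ then satisfies
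$$\|\mathcal L\dot y_b\|_\infty\le CM\Lambda\eta_{b-1}\max_{0\le l<M}\|(1+s)\mathcal LQ^lP_b\|_1 . \tag{13}$$
Each $Q^lP_b$ is a product of $M$ factors, one for each vehicle $i$ of the block, equal to $H_{\tau_i}$ or $F_{\tau_i}$.

*Step 4: reconstruction error.* Take $\mathcal L=s^{m-1}$. Since $m<M$ and $\|s/(1+s)\|_1=2$, the maximum in (13) is at most $C_1^M$. Hence
$$\Delta^m\|y_b^{(m)}\|_\infty\le\mathrm{poly}(M)\big((2\Delta)^\epsilon C_1\big)^M\eta_{b-1}\le\eta_b$$
once $M$ is large, independently of $b$.

Measured from $k\Delta$ in units of $\Delta$, the interpolation nodes are $0,-1,\dots,1-m$, and the evaluation point lies in $[0,\nu]$. There the $l$-th Lagrange basis polynomial has modulus at most $\binom{m-1+\nu}{\nu}\binom{m-1}{l}$. The interpolation remainder is at most $\binom{m-1+\nu}{\nu-1}\Delta^m\|y_b^{(m)}\|_\infty$. With (11), this gives
$$\|q_b\|_\infty\le(m+\nu)^\nu(2^{m-1}+1)\eta_b\le\Lambda\eta_b .$$
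The induction is complete, so (13) holds for all $b$.

*Step 5: word length.* Let $p\in\mathcal P$ be the product of the $p_{\tau_i}$ over the vehicles in $P_b$. The encoder need not know this polynomial, because its own choice predicts at least as well. With $\varepsilon_k=Y_k-y_b(k\Delta)$,
$$y_b(k\Delta)-Y_k^p=[(1-z)p\,y_b](k\Delta)+[(1-z)p\,\varepsilon]_k-\varepsilon_k .$$
Consequently
$$|c_k|\le\Delta\|p\,\dot y_b\|_\infty/\eta_b+2\|p\|_1+2, \tag{14}$$
where $\|p\|_1$ is the sum of the moduli of the coefficients. By (8), $|p|\le\kappa^M$ on the unit circle. Since $\deg p=O(M)$, Parseval's identity gives $\|p\|_1\le\mathrm{poly}(M)\kappa^M$.

The function $p(e^{-s\Delta})Q^lP_b$ is a product of $M$ factors of the form $p_\tau H_\tau$ or $p_\tau F_\tau$. Two bounds are available for these factors on the imaginary axis.

- By (8), each has modulus at most $\kappa2^{\lambda-\epsilon}$.
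- By Lemma III.1(i), each factor and its derivative have modulus at most $C/\langle\omega\rangle$.

Apply the second bound to two factors, including the differentiated one if there is one, and the first bound to the rest. This shows that $(1+s)pQ^lP_b$ and its derivative have modulus at most $CM(\kappa2^{\lambda-\epsilon})^M/\langle\omega\rangle$. By (2) and (13),
$$\frac{\|p\,\dot y_b\|_\infty}{\eta_b}\le\mathrm{poly}(M)\,2^m\,2^{-\lambda M}\big(\kappa2^{\lambda-\epsilon}\big)^M\le\mathrm{poly}(M)\,\kappa^M .$$

Thus (14) gives $|c_k|\le\mathrm{poly}(M)\kappa^M$. The word $(p,c_k)$ fits in $M\Delta R'+O(\log M)$ bits, which is at most $M\Delta R$ for large $M$. At most $N/M$ of the first $N$ links are used, so the load is at most $R$.

*Step 6: the remaining signals.* Fix $M$, and let constants depend on it. We have $\|\dot y_b\|_\infty+\|q_b\|_\infty\le C\eta_b$. Rewrite (12) as
$$f_{bM+1}=\frac{\mathcal N(Q^M-1)}{s^2}\,\dot y_b+\frac{\mathcal N(Q^M-1)}s\,q_b .$$
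Both filters are stable and proper, so $\|f_{bM+1}\|_\infty\le C\eta_b$.

Starting from $a_{bM}=\dot y_b$, or from $a_0$ when $b=0$, apply (4) and Lemma III.1(ii) at most $M$ times. This bounds $a_i$ and $\delta_i$ by $C\eta_b\le C2^{\lambda i}$ for $bM<i\le(b+1)M$, and proves (7). ∎

#### Proof of Theorem III.1(c)

Write $H=H_{\tau_0}$, and choose $R$ with $\Phi(\lambda)<R<n/T$. Choose $\sigma>0$ with $\|H(\cdot+\sigma)\|_1\le1/2$. Construct the code of part (b) for zero latency, with a list of one polynomial and with $\Delta$ so small that $e^{\sigma\Delta}<2$. Denote its integers on link $bM+1$ by $c_{b,k}$.

We will spread these words over $M$ links and compute them early enough to send them slowly.

*Spreading the words.* With a single predictor, $(1-z)pY=\eta_bc_{b,\cdot}$. The decoder is therefore linear, and its output is $\eta_b\sum_kc_{b,k}\psi(t-k\Delta)$ for a fixed causal function $\psi$.

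This function is bounded and decays exponentially. Indeed, the coefficients of $1/((1-z)p)$ tend exponentially to a constant, interpolation reproduces constants, and the filter in (12) vanishes at $s=0$.

Replace these feedforward signals by
$$f_{bM+1+l}(t)=\eta_b\sum_{k\equiv l\ (\mathrm{mod}\ M)}c_{b,k}\,(H^l\psi)(t-k\Delta),\qquad 0\le l<M . \tag{15}$$
The input $H^l\psi$ at vehicle $bM+1+l$ has the same effect on vehicle $(b+1)M$ as the input $\psi$ at vehicle $bM+1$. Thus every $y_b$ is unchanged. The integers are uniformly bounded, so the signals (15) are $O(\eta_b)$, and the last paragraph of Step 6 again gives (7).

*Computing the words early.* Put $L=M\Delta+\theta$, and let $g_b$ be the step response of $H^{bM}$. The choice of $\sigma$ gives $|g_b(t)|\le e^{\sigma t}2^{-bM}$. In Step 2, use the measurement
$$\tilde y_k=y_b(k\Delta)-\int_0^Lg_b(t)\,a_0(k\Delta-t)\,dt .$$
Its error is at most $Le^{\sigma L}2^{-M}$, which is below $1/2$ for large $M$. Part (b) therefore still applies.

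Now $y_b$ is the sum of $g_b*a_0$ and a causal function of the words of earlier blocks. Induction on $b$ and $k$ shows that $c_{b,k}$ depends only on the leader motion up to time $k\Delta-L$. It also shows that $c_{b,k}=0$ when $k\Delta\le L$, so these words need not be sent.

Send every other word on the link assigned to it in (15), during $[k\Delta-L,\,k\Delta-\theta)$. On a given link these intervals are disjoint. Each carries at least $n(M\Delta/T-1)$ bits, which exceeds $M\Delta R$ for large $M$. Every word thus arrives by time $k\Delta$, when it is first needed.

*The encoders are local.* It remains to show that $v_i$ up to time $t$ determines the leader motion up to time $t$. Suppose that two admissible leader motions give the same $v_i$ up to time $t$, and let $w$ be the difference of their velocities.

If $w=0$ up to time $t'$, then all feedforward signals agree up to time $t'+L$. Hence $H^iw=0$ up to time $\min\{t,t'+L\}$. Applying $\mathcal D_{\tau_0}(d/dt)^i$ gives $\mathcal N(d/dt)^iw=0$ before that time, in the sense of distributions. Since $w$ vanishes for negative times, it vanishes up to $\min\{t,t'+L\}$.

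Starting from $t'=0$, finitely many repetitions reach $t$. Each transmitted bit is therefore a function of the sender's own past velocity. ∎

*Proof of Corollary III.1.* If $0\le\lambda<\lambda^*(R)$, choose $\tau\in\mathcal T$ with $\Phi_\tau(\lambda)>R$. By (6), $\log^+E_N\le\lambda N$ can hold for only finitely many $N$. If $\lambda>\lambda^*(R)$, then $\Phi(\lambda)<R$, and part (b) applies. Finally, $R<R^*$ implies $\lambda^*(R)>0$, while $R>R^*$ allows $\lambda=0$ in part (b). ∎

**Remark III.2.** Part (a) also limits the signal-to-noise ratio. Suppose that every link is a real additive Gaussian channel, used every $T$ seconds, with input power at most $\rho^2$ times the noise power at each use. Its capacity is $\frac12\log(1+\rho^2)$ bits per use [13]. Uniform string stability then requires $\rho^2\ge2^{2TR^*}-1$. We do not claim sufficiency for noisy links.

### D. Selection of the Time Headway

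Let $\gamma_0=(k_v^2+2k_p)^{1/2}$. From (5),
$$|\mathcal D_\tau(j\omega)|^2-|\mathcal N(j\omega)|^2=\omega^2\big[(\gamma-\tau\omega^2)^2+\omega^2-\gamma_0^2\big]. \tag{16}$$
The bracket is a convex quadratic in $\omega^2$. The positive frequencies at which $|H_{\tau_0}|>1$ therefore form an interval $(\omega_1,\omega_2)$, which may be empty.

**Theorem III.2.** Let $\mathcal T=(0,\tau_0]$, and fix gains with $\tau_0\gamma_0^2\le k_v$. Write $R^*(h_w)$ for the threshold at time headway $h_w$.

(a) The worst lag is $\tau_0$. If $s_1,s_2,s_3$ are the roots of $\mathcal D_{\tau_0}$, then
$$R^*(h_w)=\frac1{\pi\ln2}\left[2\omega+\frac{k_p}{k_v}\arctan\frac{k_v\omega}{k_p}-\sum_{l=1}^3s_l\arctan\frac\omega{s_l}\right]_{\omega_1}^{\omega_2}, \tag{17}$$
with principal branches, and with value zero if the interval is empty.

(b) For $0<R<R^*(\tau_0)$, the equation $R^*(h_w)=R$ has a unique solution $h_w^*(R)$, and it exceeds $\tau_0$. Uniform string stability with load at most $R$ is possible for $h_w>h_w^*(R)$ and impossible for $h_w<h_w^*(R)$.

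(c) Suppose also that $b_0:=1-2\tau_0\gamma_0>0$, and put $h_0=(\gamma_0-k_v)/k_p$. Then, as $R\to0$,
$$h_0-h_w^*(R)\sim\frac1{2\gamma_0k_p}\Big(15\pi(\ln2)\,k_p^2\,b_0^{3/2}R\Big)^{2/5}.$$

*Proof.* The assumption on the gains implies internal stability for every $h_w>0$. By (16), $|H_\tau|>1$ requires $\omega<\gamma_0$. For $0<\omega<\gamma_0$ we have $\gamma-\tau\omega^2>0$. On this range, (5) shows that $|H_\tau|$ increases with $\tau$ and strictly decreases with $h_w$. In particular, $R^*=\Phi_{\tau_0}(0)$.

An antiderivative of $\frac12\ln(\omega^2+s^2)$ is $\frac\omega2\ln(\omega^2+s^2)-\omega+s\arctan(\omega/s)$. Apply this to the zero and the three poles of $H_{\tau_0}$. The term $\omega\ln|H_{\tau_0}|$ vanishes at both endpoints, which gives (17).

The function $R^*(h_w)$ is continuous, and it is strictly decreasing while positive. By (16), it vanishes once $\gamma\ge\gamma_0+\tau_0\gamma_0^2$. Part (b) now follows from Theorem III.1(a) and (b).

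For (c), put $c_0=\gamma_0^2-\gamma^2$. At $\tau=\tau_0$, the bracket in (16) equals
$$\tau_0^2\omega^4+(1-2\tau_0\gamma)\omega^2-c_0 .$$
Thus $R^*(h_0)=0$, while $R^*(h_w)>0$ for $h_w<h_0$. Also $h_0=2/(\gamma_0+k_v)>2\tau_0$.

As $h_w\uparrow h_0$, we have $c_0\sim2\gamma_0k_p(h_0-h_w)$, $\omega_1=0$ and $\omega_2^2\sim c_0/b_0$. On $[0,\omega_2]$,
$$\ln|H_{\tau_0}|=\frac{\omega^2(c_0-b_0\omega^2)}{2k_p^2}+O(c_0^3).$$
Integration gives $\pi(\ln2)R^*\sim c_0^{5/2}/(15k_p^2b_0^{3/2})$, and inversion proves (c). ∎

**Remark III.3.** The gains must be fixed for this trade-off to appear. Fix $k_v<1/(2\tau_0)$ and $h_w>\tau_0$, and let $k_p\to0$. Since $c_0\le2k_p$, equations (5) and (16) give $\omega_2^2=O(k_p)$ and $|H_{\tau_0}|^2\le1+O(k_p)$. Hence $R^*=O(k_p^{3/2})$. Any positive rate therefore supports any time headway above $\tau_0$, at the price of weak spacing feedback.

## IV. Numerical Example

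Take $\tau_0=0.5$ s and the feedback gains $k_p=0.009$, $k_v=0.63$ of the first design in [6]. They satisfy all the assumptions of Theorem III.2. Without communication they require a time headway of $h_0\approx1.57$ s. For the time headways below, $\omega_1=0$, and evaluating $R^*$ gives the following rounded values.

| $h_w$ (s) | $\omega_2$ (rad/s) | $R^*$ (bit/s per vehicle) |
|---|---|---|
| 0.95 | 0.140 | $3.1\times10^{-4}$ |
| 0.65 | 0.169 | $5.7\times10^{-4}$ |
| 0.50 | 0.181 | $7.3\times10^{-4}$ |

At the time headway $0.95$ s selected in [6], the threshold is about one bit per vehicle per hour. At $0.65$ s, where the feedforward tested in [6] is string unstable, it is about two bits per vehicle per hour. The values are small because this feedback loop amplifies only slightly, and only over a narrow band.

These values are limits of principle and are not recommended operating points. Near the threshold our construction uses a large $M$, and the constant in (7) can be very large. Uniform string stability alone does not guarantee collision avoidance.

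## V. Conclusion

For a linear CTHP platoon with fixed on-board feedback and feedforward computed from messages, uniform string stability requires at least $R^*$ bits per second per vehicle. Under (A1) or (A2), every larger average rate suffices over noiseless links, and $\lambda^*(R)$ is the optimal growth exponent at smaller positive rates. With a known lag and exact measurements, the same threshold holds for identical $n$-bit links.

The critical rate $R=R^*$ and sufficiency over noisy channels remain open. So do two robustness questions: whether the threshold is attained with unknown lags when $h_w\le\tau_0$, and whether identical links attain it when the lags or the measurements are uncertain.
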